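\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Weighted Bipartite Matching with a Large Sample:\\ The Optimal Ratio in Adversarial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial-order model with a sample, the online player sees a random part of a worst-case input in advance, and an adversary who knows this part orders the rest. Kaplan, Naori and Raz proved that a sample as large as the online input yields competitive ratio $1/2$ for the secretary problem. They asked whether their guarantees extend to edge-weighted bipartite matching.

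We show that the ratio extends, but needs a larger sample. There is an absolute constant $C$ such that matching has a $1/2$-competitive algorithm whenever each vertex is sampled independently with probability $p\ge 1-1/C$. This is optimal, and improves on the previous ratio of $1/4$. For $n$ online vertices and a sample of fixed size $h\ge Cn$, we obtain ratio $1/2-O(1/\sqrt n)$. In contrast, if $p$ is close to $1/2$, or if $n$ is large and $h/n$ is close to $1$, the ratio of every algorithm is at most $1/2-\delta$ for an absolute constant $\delta>0$, even with two offline vertices.
\end{abstract}

\section{Introduction}

An online algorithm that must commit to weighted choices in a worst-case order can guarantee very little. Some prior knowledge of the input is needed, and in practice it usually comes from past data. Kaplan, Naori and Raz~\cite{KNR20} formalized this in the \emph{adversarial-order model with a sample} (AOS). An adversary chooses $n+h$ elements, of which a random subset of size $h$, the \emph{history set}, is shown to the player. The other $n$ elements form the \emph{online set}, and the benchmark is the expected optimum of this set. The adversary orders the online set after seeing the split. In a variant due to Correa et al.~\cite{CCFOT21}, each element joins the history independently with probability $p$.

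For the secretary problem, the main result of~\cite{KNR20} in this model is a tight ratio of $h/(n+h-1)$ for $h<n$, and a ratio of $1/2$ for $h\ge n-1$, which is best possible as $n\to\infty$. That paper closes by asking whether weighted bipartite matching can be handled in the AOS model without loss. The secretary problem is the case of one offline vertex, or \emph{item}. In a later paper~\cite{KNR22}, the same authors showed that a greedy-based matching algorithm has ratio exactly $p(1-p)$ for $p\le 1/2$, and obtained $1/4$ for all larger $p$. To our knowledge these are the best published guarantees for matching in this model.

We extend the optimal ratio of $1/2$ from one item to all edge-weighted bipartite graphs, provided that the history is longer than the online set by a large constant factor. For $p\ge 1-1/C$, Algorithm~1 is $1/2$-competitive, with no error term (Theorem~\ref{thm:main}). The constant $C$ does not depend on the graph or the weights, and the guarantee holds even if the adversary sees the algorithm's random choices. For a history of fixed size $h\ge Cn$ we obtain $1/2-4/\sqrt n$ (Corollary~\ref{cor:fixed}). We have not tried to optimize $C$.

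We then prove that a constant-factor increase in the history is necessary. When $p$ is near $1/2$, or $n$ is large and $h/n$ is near $1$, two items already force the ratio below $1/2-\delta$ (Theorem~\ref{thm:upper}). Thus the question of~\cite{KNR20} has a negative answer if the sample size must be preserved. Table~\ref{tab:overview} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & secretary, optimal ratio & matching~\cite{KNR22} & matching, this paper\\
\hline
$p=1/2$ & $1/2$ & at least $1/4$ & at most $1/2-\delta$\\
$p\ge 1-1/C$ & $1/2$ & at least $1/4$ & exactly $1/2$\\
\hline
\end{tabular}
\caption{Competitive ratios under independent sampling.}\label{tab:overview}
\end{table}

The difficulty is that the ratio $1/2$ leaves no room for error. Every item must stay free with probability at least $1/2$, in case a very heavy vertex arrives last. If the optimum always uses all items at equal weights, each item must also be matched with probability $1/2$. Estimating these probabilities from the sample causes an error that vanishes only as $h/n\to\infty$.

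We avoid this error by using an exact distributional identity. Fix an item and a random set $S$ of vertices, and count the outside vertices that would receive the item if added, alone, to the optimal matching problem on $S$. After padding with dummy vertices, this count has the same geometric distribution in every weighted graph (Lemma~\ref{lem:moments}). The acceptance rule can therefore be calibrated once for all instances. The upper bound exploits the same lack of room. It forces the probability of using an item to be independent of the arrival order, so a vertex cannot move to a second item when its first item is taken.

\subsection{Further Related Work}

In the random-order model with a sample, Correa et al.~\cite{CCES24} characterized the optimal limiting ratio of the secretary problem for every sampling rate.

For matching with independent arrivals from known distributions, the ratio $1/2$ is due to Feldman, Gravin and Lucier~\cite{FGL15}; see also~\cite{EFGT22}. One sample per distribution suffices for a single item~\cite{RWW20}. Very recently, Kaplan and Naori~\cite{KN27} and Cristi and Zhang~\cite{CZ26} proved that one sample also suffices for matching and for XOS valuations. Both results require an order that is fixed before the split into sampled and online values, so they do not apply to the AOS adversary. An upper bound of $2/5$ in the related two-faced model was stated in~\cite{KNR22}. A gap in its proof is reported in~\cite{KN27}, and we do not use it.

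Several of our ingredients come from earlier work. Choosing a candidate edge from an optimal matching of a sample and the arriving vertex is the method of Kesselheim et al.~\cite{KRTV13}. Independent samples are used for this purpose in~\cite{EFGT22}, and the history is split into groups in~\cite[Section~4]{KNR20}. Our rule at each item is a corrected, sample-based form of Samuel-Cahn's median threshold~\cite{SC84}. The counting in Lemma~\ref{lem:moments} is in the spirit of the sampling lemma of G\"artner and Welzl~\cite{GW01}. Our upper bound borrows two devices from~\cite{KNR20}: a heavy last arrival, and an increasing sequence whose end the player cannot recognize.

\subsection{Organization of the paper}

Section~\ref{sec:model} defines the problem. Section~\ref{sec:long} presents the algorithm for a long history and proves that it is optimal. Section~\ref{sec:equal} proves the upper bound for a history about as large as the online set. Section~\ref{sec:discussion} lists open questions, and the appendix contains the proofs of four auxiliary statements.

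\section{Adversarial Order}\label{sec:model}

\emph{Adversarial-order bipartite matching with a sample of size $h$} ($h$-AO-BM) proceeds as follows.
\begin{enumerate}
\item The adversary chooses a finite set $R$ of items, a set $\mathcal C$ of $n+h$ vertices, and weights $w(v,j)\ge0$ for $v\in\mathcal C$ and $j\in R$.
\item A uniformly random set $H\subseteq\mathcal C$ of size $h$ is drawn. The player receives $R$, $n$ and $H$.
\item Knowing $H$, the adversary orders $O=\mathcal C\setminus H$.
\item The vertices of $O$ arrive in this order. The player immediately and irrevocably matches each of them to a free item or rejects it.
\end{enumerate}
In the independent-sampling version, $p$-AO-BM with $0<p<1$, the set $\mathcal C$ has any finite size and each vertex belongs to $H$ independently with probability $p$. The player receives $R$, $p$ and $H$.

In both versions the player sees a vertex only through its weight vector.\footnote{Names would not help the player, since the adversary could draw them independently at random.} Let $\ALG$ be the weight of the player's matching, and let $\OPT(S)$ be the maximum weight of a matching between $S$ and $R$. An algorithm is \emph{$c$-competitive} if $\E[\ALG]\ge c\,\E[\OPT(O)]$ for every instance and every ordering strategy. We write $S+v$ for $S\cup\{v\}$, and $\mathbb N=\{0,1,\dots\}$.

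\section{Long History}\label{sec:long}

Let $K$ be a sufficiently large absolute constant and set $C=5K$. Asymptotic notation in this section refers to $K\to\infty$, and never hides a dependence on the instance or on $p$. Define $q\in(0,1)$ and $\lambda$ by
\begin{equation}\label{eq:q}
(1-q)^{K+1}\Bigl(1+\frac q2\Bigr)=\frac12,\qquad \lambda=\frac1{Kq}.
\end{equation}
Then $Kq\to\ln2$, so we may assume that $1.4<\lambda<1.5$. We describe an algorithm for $p$-AO-BM with $p\ge1-1/C$.

\subsection{The Algorithm}

\paragraph{Groups and labels.}
Each arriving vertex is assigned a uniformly random \emph{group} in $[K]$. Each history vertex independently becomes a \emph{training vertex} of group $i$ with probability $(1-p)/p$, or a \emph{marker} of group $i$ with probability $\lambda(1-q)(1-p)/p$, for each $i\in[K]$. Otherwise it is discarded.

Overall, a vertex of $\mathcal C$ is discarded with probability $1-K(1+\lambda)(1-p)\ge1/2$. Given the groups, the vertices that are not discarded have independent labels
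\begin{equation}\label{eq:labels}
\text{training, marker, online}\quad\text{with probabilities}\quad
\frac1{1+\lambda},\ \frac{\lambda(1-q)}{1+\lambda},\ \frac{\lambda q}{1+\lambda}.
\end{equation}
Without conditioning on the groups, the training vertices of any one group are distributed as $O$.

\paragraph{Dummies and ties.}
For every group and every item $j$, we add to the group an infinite sequence of \emph{dummy} vertices. Each has a single edge, to $j$, of weight zero, and the algorithm labels them independently by~\eqref{eq:labels}. Let $S_i$ be the set of training vertices of group $i$, dummies included. Call a subset of a group \emph{full} if it contains infinitely many dummies of every item. Almost surely every $S_i$ is full.

Enumerate the edges as $e_1,e_2,\dots$. The real edges come first, ordered by independent random keys given to the vertices and then by item. The dummy edges follow, respecting the order of each sequence. To compare edges or matchings, we give $e_t$ the weight $(w(e_t),2^{-t})$, add coordinatewise, and compare lexicographically. A comparison requires only the relative order of the edges involved.

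Every full set $S$ then has a unique optimal matching $M(S)$. It has real weight $\OPT(S)$ and matches every item.

\paragraph{Candidates.}
A non-training vertex $v$ of group $i$ is a \emph{$j$-candidate} if $(v,j)\in M(S_i+v)$. A vertex is a candidate for at most one item. Dummies that follow the first training dummy of their sequence are never candidates and do not affect these matchings, so the algorithm need not generate them.

The \emph{list} of $j$ consists of the $j$-candidates of all groups, in decreasing order of their edges to $j$. The algorithm knows the markers on this list in advance. The \emph{rank} of an online candidate is the number of markers that precede it on the list. An online candidate of rank exactly $K$ is \emph{borderline}.

\paragraph{The correction.}
Borderline candidates are handled with the help of a function $g:\mathbb N\to\mathbb R$ that is constant on $\{K+2,K+3,\dots\}$. It depends only on $K$ and is chosen in Lemma~\ref{lem:calibration}. For $a,b\in\mathbb N$ put
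\[
\hat g(a,b)=(1-q)^{-b}\sum_{s=0}^b\binom bs(-q)^{b-s}g(a+s).
\]
Let $v$ be borderline. If no marker follows $v$ on the list, set $\pi(v)=0$. Otherwise, let $a_i$ be the number of members of group $i$ among $v$ and the first $K+1$ markers of the list. Let $b_i$ be the number of other markers of group $i$ on the list, and set $\pi(v)=\sum_{i=1}^K\hat g(a_i,b_i)$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} $p$-AO-BM for $p\ge 1-1/C$

\smallskip
Label the history and the dummies, and find the markers on each list. Draw independent uniform numbers $U_j\in[0,1]$ for $j\in R$.

\smallskip
When $v$ arrives, draw its group $i$ and compute $M(S_i+v)$. Reject $v$ unless it is a $j$-candidate for a free item $j$. In that case, match $v$ to $j$ if and only if one of the following holds:
\begin{enumerate}
\item the rank of $v$ is less than $K$;
\item $v$ is borderline, and another borderline $j$-candidate has already arrived;
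\item $v$ is borderline and \emph{passes its test}, that is, $U_j\le\frac12+\pi(v)$.
\end{enumerate}
\end{minipage}}
\end{center}

In the analysis we let the online dummies arrive after all real vertices. This does not change the real matching.

A set of online $j$-candidates \emph{claims} $j$ if it contains a candidate of rank less than $K$, two borderline candidates, or a borderline candidate that passes its test. In every arrival order, $j$ ends up matched exactly when the set of all its online candidates claims it.

Until the proof of Theorem~\ref{thm:main}, we fix an item $j$ and condition on the keys and on the partition into groups and discarded vertices. Different groups are then independent. The training sets determine the list of $j$. Given the training sets, each entry of the list is independently online with probability $q$, and is otherwise a marker.

\subsection{Counting Candidates}

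For a full set $S$, let $\varphi(S)$ be the partner of $j$ in $M(S)$, and let
\[
\Gamma(S)=\{v\notin S:\varphi(S+v)=v\},
\]
where $v$ ranges over the group of $S$. We use two exchange properties, proved in Appendix~\ref{app:exchange}.

\begin{proposition}\label{prop:exchange}
Let $S$ be full.
\begin{enumerate}
\item[(a)] If $T\subseteq\Gamma(S)$ is finite and nonempty, then $\varphi(S\cup T)\in T$.
\item[(b)] If $u\in\Gamma(S)$, then $\Gamma(S+u)\subseteq\Gamma(S)$.
\end{enumerate}
\end{proposition}

The \emph{peeling sequence} of a full set $S$ is defined by $u_r=\varphi(S\setminus\{u_1,\dots,u_{r-1}\})$ for $r\ge1$.

Fix a level $x\ge0$. Call $v$ \emph{heavy} if $w(v,j)>x$, and \emph{light} otherwise. Let $N_i$ be the number of $j$-candidates in group $i$, and let $X_i$ be the number of heavy ones. Let $F_{i,r}$ be the probability that the first $r$ vertices in the peeling sequence of $S_i$ are all heavy. Note that $F_{i,1}\ge F_{i,2}\ge\cdots$.

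\begin{lemma}\label{lem:moments}
For every $r\ge1$ we have $\E\binom{X_i}{r}=\lambda^rF_{i,r}$. Moreover, $N_i$ is geometric with mean $\lambda$, that is, $\Pr[N_i=m]=\lambda^m/(1+\lambda)^{m+1}$ for $m\in\mathbb N$.
\end{lemma}

\begin{proof}
Let $S$ be full, and let $T$ be a set of $r$ other vertices of its group. We claim that $T\subseteq\Gamma(S)$ if and only if $T$ consists of the first $r$ vertices peeled from $S\cup T$.

The forward direction follows by applying Proposition~\ref{prop:exchange}(a) repeatedly. For the converse, let $u_1,\dots,u_r$ be the peeled vertices. Then $u_r\in\Gamma(S)$. By induction on $r$, the vertices $u_1,\dots,u_{r-1}$ lie in $\Gamma(S+u_r)$, which is contained in $\Gamma(S)$ by Proposition~\ref{prop:exchange}(b).

By~\eqref{eq:labels}, the event $T\cap S_i=\emptyset$ is $\lambda^r$ times as likely as the event $T\subseteq S_i$. Both are independent of $S_i\setminus T$. Hence the claim gives
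\[
\Pr[T\subseteq\Gamma(S_i)]=\lambda^r\Pr[\text{the first $r$ vertices peeled from $S_i$ form $T$}].
\]
Summing over all $r$-sets of heavy vertices proves the first statement. Summing over all $r$-sets gives $\E\binom{N_i}{r}=\lambda^r$. Therefore $\E(1+z)^{N_i}=1/(1-\lambda z)$ for $0\le z<1/\lambda$, which determines the stated distribution.
\end{proof}

In particular, $\E N_i^2=\lambda+2\lambda^2\le6$. The following standard bound, proved in Appendix~\ref{app:tail}, thus applies to any $K-2$ or more of the variables $N_i$.

\begin{proposition}\label{prop:tail}
Let $Z$ be a sum of at most $K$ independent nonnegative variables, each with second moment at most $6$. If $\E Z\ge1.1K$, then $\Pr[Z\le K+1]\le\theta$, where $\theta=2e^{-K/1200}$.
\end{proposition}

\subsection{Calibration}

Without the correction $\pi$, an item with a long list would be matched with probability exactly $1/2$, and an item with a short list less often. We must make up for this shortfall. Doing so on average is not enough, because a heavy vertex may tend to become a candidate precisely when its group supplies many light candidates. We therefore make the probability equal to $1/2$ conditioned on the count of any one group.

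The algorithm does not know the counts, but $\hat g$ serves as an unbiased estimator. The next proposition is proved in Appendix~\ref{app:estimator}; here $\|\cdot\|$ is the supremum norm.

\begin{proposition}\label{prop:estimator}
If $b\sim\mathrm{Bin}(m,1-q)$, then $\E\,\hat g(a,b)=g(a+m)$. Also, $|\hat g(a,b)|=O(\|g\|)$ uniformly in $a,b\in\mathbb N$.
\end{proposition}

Put $\kappa=q(1-q)^{K+1}=\Theta(1/K)$ and
\[
D(s)=\begin{cases}
(1-q)^s-\frac12& s\le K,\\
(1-q)^K(1-\frac q2)-\frac12& s=K+1,\\
0& s\ge K+2.
\end{cases}
\]
By~\eqref{eq:q}, $0\le D(s)\le1$. For $\mathbf m\in\mathbb N^K$, write $|\mathbf m|=\sum_i m_i$ and define
\[
\Delta(\mathbf m)=D(|\mathbf m|)-\kappa\,\one[|\mathbf m|\ge K+2]\sum_{i=1}^Kg(m_i).
\]
Let $\mathbf N=(N_1,\dots,N_K)$.

\begin{lemma}\label{lem:calibration}
There are a function $g$ and a number $\varepsilon=e^{-\Omega(K)}$, both depending only on $K$, such that
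\begin{enumerate}
\item[(a)] $\E[\Delta(\mathbf N)\mid N_i=m]=0$ for all $i\in[K]$ and $m\in\mathbb N$;
\item[(b)] $|\pi(v)|\le\varepsilon$ always, and $\Delta(\mathbf m)\le\varepsilon+\one[|\mathbf m|\le K+1]$ for all $\mathbf m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=N_2+\dots+N_K$. On the space of functions $\mathbb N\to\mathbb R$ that are constant from $K+2$ on, define
\begin{align*}
(\mathcal Ag)(m)&=g(m)+(K-1)\,\E g(N_1),\\
(\mathcal Bg)(m)&=\E\Bigl[\one[m+Z\le K+1]\Bigl(g(m)+\sum_{i=2}^Kg(N_i)\Bigr)\Bigr].
\end{align*}
Both operators preserve this space, and the space contains the function $d(m)=\E[D(m+Z)]/\kappa$. By Lemma~\ref{lem:moments}, $\mathcal A$, $\mathcal B$ and $d$ depend only on $K$. By symmetry, (a) is the equation $(\mathcal A-\mathcal B)g=d$.

The inverse of $\mathcal A$ is $f\mapsto f-\frac{K-1}{K}\E f(N_1)$, whose norm is at most $2$. Proposition~\ref{prop:tail} gives $\|\mathcal B\|\le K\theta\le1/4$ and $\|d\|\le\theta/\kappa$. Hence
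\[
g=\sum_{t\ge0}(\mathcal A^{-1}\mathcal B)^t\mathcal A^{-1}d
\]
is a solution, and $\|g\|\le4\theta/\kappa=e^{-\Omega(K)}$. By Proposition~\ref{prop:estimator}, (b) holds with $\varepsilon=O(K\theta/\kappa)$.
\end{proof}

\begin{lemma}\label{lem:free}
Consider a fixed list with $m_i$ entries from group $i$. If each entry is independently online with probability $q$ and a marker otherwise, then $j$ is unclaimed with probability $\frac12+\Delta(\mathbf m)$.
\end{lemma}

\begin{proof}
If $|\mathbf m|\le K$, the item is unclaimed exactly when all entries are markers. If $|\mathbf m|=K+1$, the last entry may also be online, provided that it fails its test, in which $\pi=0$. Both cases agree with the definition of $D$.

Suppose that $|\mathbf m|\ge K+2$. The item is unclaimed in exactly two cases. In the first, the first $K+1$ entries are markers. In the second, entry $K+1$ is an online vertex $v$ that fails its test, and the other entries among the first $K+2$ are markers.

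Condition on the labels of the first $K+2$ entries in the second case. Each $a_i$ is then fixed, and $b_i\sim\mathrm{Bin}(m_i-a_i,1-q)$. Thus $\E\pi(v)=\sum_ig(m_i)$ by Proposition~\ref{prop:estimator}. Since $|\pi(v)|\le1/2$, the two cases have total probability
\[
(1-q)^{K+1}+q(1-q)^{K+1}\Bigl(\frac12-\sum_ig(m_i)\Bigr)=\frac12-\kappa\sum_ig(m_i).\qedhere
\]
\end{proof}

\subsection{The Competitive Ratio}

We say that $j$ \emph{succeeds} if it is matched to a heavy vertex in every arrival order. Let $\Psi$ be the probability of success given the training sets. Write $X=\sum_iX_i$, so that the heavy candidates are the first $X$ entries of the list. Let $\mathbf e_i$ be the $i$th unit vector.

\begin{lemma}\label{lem:list}
If $X=X_i=1$, then $\Psi\ge q/2+q\Delta(\mathbf N-\mathbf e_i)$. If $X\ge2$, then
\[
\Psi\ge\frac{qX}2+\frac{q^2}{20}\binom X2-\binom X2\one[X>0.9/q].
\]
\end{lemma}

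\begin{proof}
If $X=1$, the item succeeds when the first entry is online and the other entries do not claim $j$. Deleting an online entry changes neither the ranks nor the tests of the others. The first statement therefore follows from Lemma~\ref{lem:free}.

Let $X\ge2$ and $t=\min\{X,K\}$. Condition on a labeling of the first $t$ entries with $k<t$ markers. The online vertices among these entries have rank less than $K$. So $j$ succeeds if the later entries do not claim it. Each of the following disjoint events ensures this:
\begin{itemize}
\item the next $K-k+1$ entries are markers;
\item the next $K-k$ entries are markers, an online vertex and a marker follow them, and $U_j>\frac12+\varepsilon$.
\end{itemize}
If the list is too short, we define these events using additional independent labels; they remain sufficient. By~\eqref{eq:q}, their total probability is
\[
(1-q)^{K-k+1}\Bigl(1+q\Bigl(\frac12-\varepsilon\Bigr)\Bigr)\ge\frac{1-\varepsilon}{2}(1-q)^{-k}.
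\]
Summing over the labelings gives
\begin{equation}\label{eq:prefix}
\Psi\ge\frac{1-\varepsilon}2\sum_{k<t}\binom tkq^{t-k}=\frac{1-\varepsilon}2\bigl((1+q)^t-1\bigr).
\end{equation}

If $X\le K$, we use $(1+q)^X-1\ge qX+q^2\binom X2$ and $X\le2\binom X2$ to get
\[
\Psi-\frac{qX}2\ge\frac{(1-\varepsilon)q^2-2\varepsilon q}{2}\binom X2\ge\frac{q^2}{20}\binom X2.
\]
If $K<X\le0.9/q$, then~\eqref{eq:prefix} gives $\Psi\ge0.49$, because $(1+q)^K\to2$. The required bound in this range is at most $0.45+0.81/40<0.49$. If $X>0.9/q$, the required bound is negative.
\end{proof}

Let $F=\frac1K\sum_iF_{i,1}$. This is the probability that $M(S_i)$ matches $j$ to a heavy vertex, averaged over the groups. By Lemma~\ref{lem:moments}, $q\,\E X=F$.

\begin{lemma}\label{lem:level}
The item $j$ succeeds with probability at least $F/2$.
\end{lemma}

\begin{proof}
\emph{Case 1: $F\ge0.8$.} By Lemmas~\ref{lem:calibration}(a) and~\ref{lem:free}, $j$ is claimed with probability exactly $1/2$. A claimed item can fail only if its list contains a light candidate and at most $K$ heavy markers.

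Let $Y_l$ be the number of heavy markers of group $l$ on the list. Then $Y_l\le N_l$, and for every $i$,
\[
\E\sum_{l\ne i}Y_l\ge(1-q)\lambda(0.8K-1)\ge1.1K.
\]
Group $i$ contains a light candidate with probability at most $\E[N_i-X_i]=\lambda(1-F_{i,1})$. By the independence of the groups and Proposition~\ref{prop:tail},
\[
\E\Psi\ge\frac12-\theta\sum_i\lambda(1-F_{i,1})=\frac12-\theta\lambda K(1-F)\ge\frac F2.
\]

\emph{Case 2: $F<0.8$.} Taking expectations in Lemma~\ref{lem:list} gives
\begin{equation}\label{eq:three}
\E\Psi-\frac F2\ge\frac{q^2}{20}\E\binom X2
+q\sum_i\E\bigl[\one[X=X_i=1]\,\Delta(\mathbf N-\mathbf e_i)\bigr]
-\E\Bigl[\binom X2\one[X>0.9/q]\Bigr].
\end{equation}
We show that each of the last two terms costs at most $e^{-\Omega(K)}\E\binom X2$. This suffices, since $q^2=\Theta(K^{-2})$.

The pair $(X_i,N_i)$ is independent of the other groups. Lemma~\ref{lem:calibration}(a) therefore gives $\E[\one[X_i=1]\Delta(\mathbf N-\mathbf e_i)]=0$, and so
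\begin{align*}
-\sum_i\E\bigl[\one[X=X_i=1]\,\Delta(\mathbf N-\mathbf e_i)\bigr]
&=\sum_i\E\bigl[\one[X_i=1,\ X\ge2]\,\Delta(\mathbf N-\mathbf e_i)\bigr]\\
&\le\sum_{i\ne l}\E\Bigl[X_iX_l\Bigl(\varepsilon+\one\Bigl[\sum_{k\ne i,l}N_k\le K+1\Bigr]\Bigr)\Bigr]\\
&\le(\varepsilon+\theta)\sum_{i\ne l}\E[X_iX_l]\ \le\ 2(\varepsilon+\theta)\,\E\binom X2.
\end{align*}
The first inequality uses Lemma~\ref{lem:calibration}(b). The second uses independence and Proposition~\ref{prop:tail}.

For the last term of~\eqref{eq:three}, let $0\le z<1/\lambda$ and put
\[
P_i(z)=\E(1+z)^{X_i}=1+\sum_{r\ge1}F_{i,r}(\lambda z)^r,\qquad P(z)=\E(1+z)^X=\prod_iP_i(z).
\]
Since $F_{i,r}$ is nonincreasing in $r$,
\[
1\le P_i(z)\le1+\frac{F_{i,1}\lambda z}{1-\lambda z},\qquad
P_i'(z)\le\frac{P_i'(0)}{(1-\lambda z)^2},\qquad
P_i''(z)\le\frac{P_i''(0)}{(1-\lambda z)^3}.
\]
The product rule now yields
\[
P''(z)\le\frac{P''(0)P(z)}{(1-\lambda z)^4}\le\frac{P''(0)}{(1-\lambda z)^4}\exp\Bigl(\frac{0.8\lambda Kz}{1-\lambda z}\Bigr).
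\]
We have $P''(z)=2\,\E[\binom X2(1+z)^{X-2}]$ and $0.9/q=0.9\lambda K$. Taking $z=0.02$, so that $1-\lambda z\ge0.97$, we obtain
\[
\E\Bigl[\binom X2\one[X>0.9/q]\Bigr]\le O(1)\cdot\exp\Bigl(\lambda K\Bigl(\frac{0.016}{0.97}-0.9\ln1.02\Bigr)\Bigr)\,\E\binom X2.
\]
The exponent is $-\Omega(K)$, because $0.016/0.97<0.017<0.9\ln1.02$.
\end{proof}

\begin{theorem}\label{thm:main}
For $1-1/C\le p<1$, Algorithm~1 is $1/2$-competitive for $p$-AO-BM. This holds even if all its random choices are drawn in advance and shown to the adversary who chooses the order.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:level} to every item $j$ and level $x$, and average over the keys and the groups. Success refers to all orders, so for every adversary
\begin{align*}
\E[\ALG]&=\sum_j\int_0^\infty\Pr[\text{the algorithm matches $j$ at weight above $x$}]\,dx\\
&\ge\frac1{2K}\sum_{i=1}^K\sum_j\int_0^\infty\Pr[\text{$M(S_i)$ matches $j$ at weight above $x$}]\,dx\\
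&=\frac1{2K}\sum_{i=1}^K\E[\OPT(S_i)].
\end{align*}
The real vertices of each $S_i$ are distributed as $O$, and the dummies have weight zero. The last expression is therefore $\frac12\E[\OPT(O)]$.
\end{proof}

A history of fixed size can simulate independent sampling at a small cost; the proof is in Appendix~\ref{app:fixed}.

\begin{corollary}\label{cor:fixed}
For $h\ge Cn$, there is a $(1/2-4/\sqrt n)$-competitive algorithm for $h$-AO-BM.
\end{corollary}

This is asymptotically optimal, since for a single item no ratio above $1/2+o(1)$ is possible as $n\to\infty$~\cite[Section~4]{KNR20}. We give the corresponding argument for independent sampling, in a form that we need later.

A \emph{fractional algorithm} assigns nonnegative amounts of each arriving vertex to the items, as a function of the history and the arrivals so far. Each vertex gives a total of at most $1$. Each item receives a total of at most $1$, called its \emph{load}. The matching probabilities of a randomized algorithm define a fractional algorithm with the same expected value.

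\begin{lemma}\label{lem:reserve}
If a fractional algorithm for $p$-AO-BM is $c$-competitive, then the expected final load of every item is at most $1-c$, for every instance and ordering strategy. Consequently $c\le1/2$.
\end{lemma}

\begin{proof}
Let $\ell$ be the expected final load of $j$. Add a vertex of integer weight $W$ on $j$ and zero elsewhere, which arrives last when it is online. Until it arrives, the algorithm sees the original instance. As $W\to\infty$, the expected value of the algorithm is at most $(1-p)(1-\ell)W+O(1)$, while the expected optimum is at least $(1-p)W$. Hence $\ell\le1-c$.

For one item and $m$ vertices of weight $1$, this gives $c(1-p^m)\le1-c$. Let $m\to\infty$.
\end{proof}

\section{History of Equal Size}\label{sec:equal}

We now show that $1/2$ cannot be attained at $p=1/2$. Let $R=\{a,b\}$. Suppose, for a contradiction, that a fractional algorithm for $p=1/2$ is $1/2$-competitive on all instances whose weight vectors are rational and nonzero. The proof of Lemma~\ref{lem:reserve} stays within this class. We may assume that the algorithm puts no load on edges of weight zero.

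We use the following \emph{special} vertices, each with a set of neighbors and a \emph{bonus} $\beta$:
\begin{center}
\begin{tabular}{lccccc}
\hline
vertex & $a_i$ $(1\le i\le20)$ & $b_i$ $(1\le i\le20)$ & $v_a$ & $v_b$ & $u$\\
neighbors & $a$ & $b$ & $a$ & $b$ & $a,b$\\
bonus & $i/2000$ & $i/2000$ & $1$ & $1$ & $2$\\
\hline
\end{tabular}
\end{center}
We call the sequences $(a_i)$ and $(b_i)$ \emph{ladders}. For a set $G$ of special vertices and an integer $m\ge1$, the instance $\mathcal I_m(G)$ contains each $z\in G$, with weight $1+\beta(z)/m$ on its neighbors. It also contains $m$ \emph{fillers} for each item, with weight $1$ on that item. All other weights are zero. The online fillers always arrive first, those of $a$ before those of $b$.

In this section $H$ denotes the set of special vertices in the history. Let $\sigma$ be a sequence of distinct special vertices outside $H$. Let $y^m_j(H,\sigma)$ be the load of $j$ after the fillers and $\sigma$ have arrived, averaged over the sampling of the fillers. This number does not depend on $G$. There are finitely many triples $(j,H,\sigma)$, so along a subsequence of values of $m$ all these numbers converge, to limits $y_j(H,\sigma)\in[0,1]$.

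Appending a vertex $z$ to $\sigma$ can only increase $y_a$ and $y_b$. It changes them only at neighbors of $z$, and by at most $1$ in total. The \emph{bonus collected from $z$} is $\beta(z)$ times this total increase. A \emph{schedule} for $G$ specifies an ordering $\sigma_H$ of $G\setminus H$ for each $H\subseteq G$. Let $\beta^*(S)$ be the largest total bonus of a matching of $S$ to neighboring items.

\begin{lemma}\label{lem:exact}
For every $G$ and every schedule, with $H$ a uniformly random subset of $G$:
\begin{enumerate}
\item[(a)] $\E\,y_j(H,\sigma_H)=1/2$ for both items $j$;
\item[(b)] the expected bonus collected is at least $\frac12\E\beta^*(G\setminus H)$.
\end{enumerate}
Moreover, $y_j(H,\sigma)$ depends only on $H$ and on the set of neighbors of $j$ that appear in $\sigma$.
\end{lemma}

\begin{proof}
Let $\ell_a,\ell_b$ be the expected final loads on $\mathcal I_m(G)$, and let $B_m\le4$ be the expected bonus collected there. With probability at least $1-2^{1-m}$, independently of $H$, each item has an online filler. Competitiveness therefore gives
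\[
\ell_a+\ell_b+\frac{B_m}m\ge\frac{1-2^{1-m}}2\Bigl(2+\frac{\E\beta^*(G\setminus H)}m\Bigr).
\]
By Lemma~\ref{lem:reserve}, $\ell_a,\ell_b\le1/2$. Hence both loads tend to $1/2$, and $B_m\ge\frac12\E\beta^*(G\setminus H)-O(m2^{-m})$. This proves (a) and (b).

Applying (a) to two schedules that differ at a single set $H$ shows that $y_j(H,\sigma)$ does not depend on the order of $\sigma$. We may then move the non-neighbors of $j$ to the end, where they do not affect $y_j$.
\end{proof}

From now on we write $y_j(H,S)$ for a set $S$ of arrivals. The next lemma says that in the absence of $u$, each item has the same load as under the secretary rule that compares arrivals with the best sample.

\begin{lemma}\label{lem:rigid}
Suppose that $u\notin G$, and let $z$ be the neighbor of $j$ with the largest bonus in $G$. For every $H\subseteq G$, the load $y_j(H,G\setminus H)$ is $0$ if $z\in H$, and $1$ otherwise.
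\end{lemma}

\begin{proof}
Use the schedule of increasing bonus, and write $O=G\setminus H$. For either item $k$, let $T$ consist of its $i\ge1$ neighbors of largest bonus in $G$. The load that $T$ puts on $k$ is $y_k(H,O)-y_k(H,O\setminus T)$. By Lemma~\ref{lem:exact}(a), applied to $G$ and to $G\setminus T$, its expectation is
\begin{equation}\label{eq:rigid}
\tfrac12(1-2^{-i})-\E\bigl[\one[H\cap T\ne\emptyset]\,y_k(H,O\setminus T)\bigr].
\end{equation}
The matching of largest bonus assigns $k$ to a vertex of $T$ with probability $1-2^{-i}$.

The bonuses at each item are distinct and positive. So the expected bonus collected is a linear combination of the quantities~\eqref{eq:rigid} with positive coefficients, namely the gaps between consecutive bonuses (the last gap being the smallest bonus). The same combination of the numbers $1-2^{-i}$ equals $\E\beta^*(O)$. By Lemma~\ref{lem:exact}(b), the subtracted term in~\eqref{eq:rigid} must always vanish.

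Taking $k=j$ and $i=1$ shows that $y_j(H,O)=0$ whenever $z\in H$. Lemma~\ref{lem:exact}(a) then forces $y_j(H,O)=1$ whenever $z\notin H$.
\end{proof}

We next hide the ends of the ladders. Draw $s$ and $t$ independently and uniformly from $\{1,\dots,20\}$, and put $G_0=\{a_1,\dots,a_s,b_1,\dots,b_t\}$. Let $H_0$ be a uniformly random subset of $G_0$, and let $O_0=G_0\setminus H_0$. Expectations below include the choice of $s$ and $t$.

For every function $f(H_0,t)$ with values in $[0,1]$,
\begin{equation}\label{eq:hide}
\E\bigl[\one[a_s\in H_0]\,f\bigr]\le\tfrac12\E f+\tfrac1{40}.
\end{equation}
To see this, let $f_k$ be the expectation of $f$ when $s$ is set to $k$, for $0\le k\le20$. Given $s=k$, the left side equals $f_k-\frac12f_{k-1}=\frac12f_k+\frac12(f_k-f_{k-1})$. The differences telescope when we average over $k$. The symmetric inequality holds for the other ladder.

Define $x_j=\E[y_j(H_0,O_0+u)-y_j(H_0,O_0)]$, the expected load that $u$ puts on $j$ when it arrives after the ladders.

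\begin{lemma}\label{lem:split}
$x_a+x_b\le11/20$.
\end{lemma}

\begin{proof}
Let $O^-$ be the set of ladder vertices outside $H_0$ whose index is smaller than that of some member of $H_0$ in the same ladder. This set is determined by $H_0$. Put
\[
\xi_j(H_0)=y_j(H_0,O^-+u)-y_j(H_0,O^-),
\]
so that $\xi_a+\xi_b\le1$.

If $a_s\notin H_0$, then $y_a(H_0,O_0)=1$ by Lemma~\ref{lem:rigid}, and $u$ adds nothing to $a$. If $a_s\in H_0$, then $O_0$ and $O^-$ contain the same neighbors of $a$, so $u$ adds exactly $\xi_a(H_0)$. By~\eqref{eq:hide}, $x_a\le\frac12\E\xi_a+\frac1{40}$. Adding the symmetric bound for $b$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $\delta>0$ and $n_0$ such that, even with two items, no algorithm is $(1/2-\delta)$-competitive for $p$-AO-BM with $|p-1/2|\le\delta$, or for $h$-AO-BM with $n\ge n_0$ and $|h/n-1|\le\delta$.
\end{theorem}

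\begin{proof}
We first contradict the assumption made at the start of this section. By symmetry assume that $x_a\le x_b$. Lemma~\ref{lem:split} then gives $2x_a+x_b\le33/40$.

Let $v=v_b$ and $G=G_0\cup\{u,v\}$. Among the online special vertices, the ladders arrive first, then $v$, and then $u$. Put $\alpha=\E\,y_b(H_0+v,O_0+u)$. We bound the expected bonus collected from $u$ and $v$ in four equally likely cases.

\emph{Both are online.} By Lemma~\ref{lem:rigid}, $v$ raises the expected load of $b$ from $1/2$ to $1$. Its arrival does not affect what $u$ adds to $a$, by Lemma~\ref{lem:exact}. The bonus is $\frac12+2x_a$.

\emph{Only $u$ is online.} By Lemma~\ref{lem:rigid}, $b$ has load $0$ before $u$ arrives, so $u$ adds $\alpha$ to $b$ in expectation. By the same lemma, $u$ adds nothing to $a$ unless $a_s\in H_0$. It never adds more than $1-y_b(H_0+v,O_0+u)$ to $a$, and this quantity depends only on $H_0$ and $t$. By~\eqref{eq:hide}, the bonus is at most
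\[
2\Bigl(\alpha+\frac{1-\alpha}2+\frac1{40}\Bigr)=\frac{21}{20}+\alpha.
\]

\emph{Only $v$ is online.} We have $\E\,y_b(H_0,O_0+u)=\frac12+x_b$. Lemma~\ref{lem:exact}(a) for $G_0+u$ then gives $\E\,y_b(H_0+u,O_0)=\frac12-x_b$, which is the expected load of $b$ before $v$ arrives. By Lemma~\ref{lem:exact}(a) for $G$, the expected final loads of $b$ in the four cases sum to $2$. The first two are $1$ and $\alpha$, so the present one is at most $1-\alpha$. The bonus is at most $\frac12-\alpha+x_b$.

\emph{Neither is online.} The bonus is $0$.

The ladders contribute at most $1/100$ per item. In total, the expected bonus is at most
\[
\frac14\Bigl(\frac{41}{20}+2x_a+x_b\Bigr)+\frac1{50}\le\frac{23}{32}+\frac1{50}<\frac34.
\]
On the other hand, matching $u$ to $a$ and $v$ to $b$ shows that $\E\beta^*(G\setminus H)\ge3/2$. This contradicts Lemma~\ref{lem:exact}(b).

It remains to obtain a uniform gap. If the theorem is false, there is a sequence of algorithms with guarantees tending to $1/2$, either for $p_k\to1/2$, or for $n_k\to\infty$ and $h_k/n_k\to1$.

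Consider a finite history and a finite arrival sequence, both of nonzero rational vectors. For each algorithm, record the probabilities with which the last arrival is matched to $a$ and to $b$. In the fixed-size case, first pad the history with zero vectors to size $h_k$; this is possible for all large $k$. There are countably many such inputs, so the recorded probabilities all converge along a subsequence. The limits define a fractional algorithm.

Now fix an instance with nonzero rational vectors, and an ordering strategy. In the fixed-size case, pad the instance to size $n_k+h_k$ with zero vectors, which arrive last when online. In both cases, the law of the sampled subset of the original instance converges to independent sampling with probability $1/2$. The competitive inequality involves finitely many recorded probabilities, so it passes to the limit. The limiting fractional algorithm is thus $1/2$-competitive on all such instances, which we have shown to be impossible.
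\end{proof}

\section{Discussion}\label{sec:discussion}

With a long enough history, weighted bipartite matching has the same optimal ratio in the AOS model as the secretary problem. The sampling rate needed for matching is an absolute constant below $1$, and is strictly larger than the rate $1/2$ that suffices for one item. Our bounds on this threshold are far apart, and it would be interesting to determine it.

We do not improve the guarantee of~\cite{KNR22} for short histories. In particular, the optimal ratio at $p=1/2$ remains open, as does the question of whether the secretary ratio $p$ is attainable for small $p$. We also do not know whether the loss in Corollary~\ref{cor:fixed} can be removed. Finally, Lemma~\ref{lem:moments} relies on exchange properties of matchings, so an extension to XOS valuations would need a different argument.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:exchange}}\label{app:exchange}

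Here $w$ denotes the lexicographic weight, so optimal matchings are unique. If $A$ and $B$ are matchings and $Q$ is a union of components of $A\sd B$, then $A'=A\sd Q$ and $B'=B\sd Q$ are matchings, and
\begin{equation}\label{eq:swap}
w(A')+w(B')=w(A)+w(B).
\end{equation}

(a) Let $A=M(S\cup T)$, and suppose that $A$ matches $j$ to a vertex of $S$. Let $B$ be the optimal matching of $S$ that avoids $j$. Then $M(S+u)=B+(u,j)$ for every $u\in T$.

In $A\sd B$, the item $j$ is an endpoint of a path. Vertices of $T$ have degree at most $1$, so this path contains at most one of them. Let $u$ be that vertex, or any vertex of $T$ if there is none. Let $Q$ be the union of the components that contain $j$ or $u$. A path starting at $u$ enters all further non-item vertices through edges of $B$. Hence $Q$ contains no vertex of $T$ other than $u$.

Thus $B'$ is a matching of $S+u$ that does not contain $(u,j)$, and $w(B')<w(B)+w(u,j)$. The matching $A'$ avoids both $u$ and $j$, so $w(A')+w(u,j)\le w(A)$. Adding these inequalities contradicts~\eqref{eq:swap}.

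(b) Suppose that $v\in\Gamma(S+u)\setminus\Gamma(S)$. Let $A=M(S+u+v)\setminus\{(v,j)\}$ and $B=M(S+v)$. Let $Q$ be the component of $A\sd B$ that contains $u$. It is a path starting at $u$, possibly with no edges. It enters items through edges of $A$, so it avoids $j$. Therefore $A'$ avoids $u$ and $j$, and $B'$ does not contain $(v,j)$.

If $Q$ does not contain $v$, then $A'$ also avoids $v$. Hence
\[
w(A')+w(v,j)\le w(B),\qquad w(B')<w(A)+w(v,j),
\]
which contradicts~\eqref{eq:swap}.

Otherwise $Q$ ends at $v$, and $B'$ is a matching of $S+u$. Replacing $(u,j)$ by $(v,j)$ in $M(S+u)$ gives a matching of $S+v$. Hence
\[
w(B')\le w(M(S+u))\le w(B)+w(u,j)-w(v,j).
\]
Also, $A'+(u,j)$ is a non-optimal matching of $S+u+v$, so $w(A')+w(u,j)<w(A)+w(v,j)$. Adding the two bounds again contradicts~\eqref{eq:swap}.\qed

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. By independence, $\E e^{-tZ}\le\exp(-1.1Kt+3Kt^2)$ for $t\ge0$. Markov's inequality with $t=1/60$ gives
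\[
\Pr[Z\le K+1]\le\exp\bigl(t-0.1Kt+3Kt^2\bigr)\le2e^{-K/1200}.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:estimator}}\label{app:estimator}

For $0\le s\le m$, the coefficient of $g(a+s)$ in $\E\,\hat g(a,b)$ is
\[
\sum_{b=s}^m\binom mb\binom bsq^{m-b}(-q)^{b-s}=\binom ms(q-q)^{m-s}=\one[s=m].
\]
This proves the first statement.

For the second, the coefficients in the definition of $\hat g(a,b)$ sum to $1$, and $g(a+s)=g(K+2)$ for $s\ge K+2$. Hence
\[
|\hat g(a,b)-g(K+2)|\le2\|g\|\,(1-q)^{-b}\sum_{s\le\min\{b,K+1\}}\binom bsq^{b-s}.
\]
If $b\le2K+2$, the factor multiplying $2\|g\|$ is at most $\bigl(\frac{1+q}{1-q}\bigr)^{2K+2}=O(1)$. Otherwise $b-s\ge b/2$ in every term, and the factor is at most $\bigl(\frac{2\sqrt q}{1-q}\bigr)^b\le1$.\qed

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

Let $f(s)$ be the expected optimum of a uniformly random $s$-subset of $\mathcal C$, so that the benchmark is $f(n)$. The function $f$ is nondecreasing. Restricting an optimal matching to a random subset shows that $f(s)/s$ is nonincreasing.

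Put $N=n+h$ and $p=h/N\ge1-1/C$. We simulate Algorithm~1 as follows. First draw the numbers of real vertices of each kind, with the multinomial distribution that they have under independent sampling. Let $B$ be the number of online vertices, $Z$ the number of discarded vertices, and $s_i$ the number of training vertices of group $i$.
\begin{itemize}
\item If $B+Z<n$, give up.
\item If $B\le n\le B+Z$, discard the arrivals at $n-B$ uniformly random positions.
\item If $B>n$, choose $B-n$ uniformly random history vertices as \emph{virtual} online vertices. They are imagined to arrive after all actual arrivals.
\end{itemize}
In the last two cases, distribute the remaining labels uniformly over the remaining history vertices and run Algorithm~1. In the first case, for the analysis only, imagine a run on a uniformly random labeling with the drawn counts.

Given the counts, the labeling is uniform in every case. It therefore has the same distribution as under independent sampling. Theorem~\ref{thm:main} allows the order to depend on the labels. Since $\E B=n$ and $\E(B-n)^2\le n$, the simulated run has expected value at least
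\[
\tfrac12\E f(B)\ge\tfrac12f(n)\,\E\min\{1,B/n\}\ge\tfrac12f(n)\bigl(1-1/\sqrt n\bigr).
\]
Two parts of this value are not actually collected.

The first is the value when we give up. In that event $B<n$, so the conditional expected value is at most $f(n)$. The variable $Z$ is binomial with mean at least $N/2$, and $n\le N/4$. By Chebyshev's inequality, we give up with probability at most $4/N\le1/n$.

The second is the value of the virtual vertices. Given the counts, a virtual vertex $v$ of group $i$ is a uniformly random real member of $S_i+v$. Its expected weight in $M(S_i+v)$ is thus
\[
\frac{f(s_i+1)}{s_i+1}\le f(n)\Bigl(\frac1n+\frac1{s_i+1}\Bigr).
\]
Since $s_i\sim\mathrm{Bin}(N,n/N)$,
\[
\E\frac1{(s_i+1)^2}\le\E\frac2{(s_i+1)(s_i+2)}\le\frac{2N^2}{(N+1)(N+2)n^2}\le\frac2{n^2}.
\]
There are $\max\{B-n,0\}$ virtual vertices, and their groups are uniform. By the Cauchy--Schwarz inequality, their expected total value is at most $(1+\sqrt2)f(n)/\sqrt n$.

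The competitive ratio is therefore at least $\frac12-\bigl(\frac12+1+1+\sqrt2\bigr)/\sqrt n\ge\frac12-4/\sqrt n$.\qed

\end{document}
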